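\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{D_{KL}(#1\,\|\,#2)}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\tl}{\widetilde{\lambda}}

\title{Iterated Diffusion Bridge Mixtures on the Line:\\
A Noise-Independent Geometric Rate\\ for Densities Bounded Above and Below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterated diffusion bridge mixture (IDBM) procedure, also called iterative Markovian fitting, approximates a Schr\"odinger bridge by a sequence of exact transports.
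We study its idealized iterations on the real line, for a Brownian reference process of scale $\sigma$.
When both target measures have densities bounded above and below on compact intervals, we prove that the Kullback-Leibler divergence from the $i$-th iterate to the bridge is at most $K\theta^i$ for $i\ge4$.
The constants $K$ and $\theta<1$ depend only on the density bounds.
They are the same for every $\sigma>0$ and every initial coupling, and no smoothness or log-concavity is needed.
In contrast, iterative proportional fitting needs at least of order $\sigma^{-2}$ iterations for any two distinct such densities on $[0,1]$.
For finite Gaussian mixtures and $\sigma\le1/2$, the geometric bound holds up to an additive term of order $e^{-1/(4\sigma^2)}$.
Two examples delimit the phenomenon.
Over arbitrary measures on the line, the worst-case error decays no faster than polynomially.
In dimension two, no noise-independent geometric rate holds for all initial couplings, even between standard Gaussian measures.
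\end{abstract}

\section{Introduction}

Many sampling methods work by transporting one probability measure onto another.
A principled choice of transport is the Schr\"odinger bridge.
Among all processes with initial law $\Gamma$ and terminal law $\Upsilon$, it is the one nearest in Kullback-Leibler (KL) divergence to a Brownian motion of scale $\sigma$ \citep{leonard2014}.
Its endpoints solve an entropy-regularized optimal transport problem, and the regularization disappears as $\sigma\to0$.
Small values of $\sigma$ are therefore of particular interest.
They are also the values at which the classical solver, iterative proportional fitting (IPF), is slow.

\citet{peluchetti2023} introduced a different solver, the iterated diffusion bridge mixture (IDBM) procedure.
\citet{shi2023} found it independently and named it iterative Markovian fitting.
Each iteration joins paired endpoints by Brownian bridges, fits a diffusion with the same marginal distributions, and takes the endpoints of that diffusion as the new pairs.
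For one-dimensional Gaussian measures, \citet[Section 6.1]{peluchetti2023} observed that IDBM remains fast across noise levels while IPF deteriorates.
In higher dimensions both procedures were seen to slow down.
That work closes by asking for non-asymptotic KL bounds, under verifiable conditions, that would tell when one procedure is preferable to the other.

A one-dimensional Gaussian coupling has a single free parameter, its correlation.
A general coupling has independent degrees of freedom in each of about $1/\sigma$ cells of width $\sigma$.
The Gaussian computation thus leaves open whether IDBM has a noise-independent rate on any nonparametric class of targets.

\subsection{Our Contributions}

We show that it does.
Theorem~\ref{thm:main} treats pairs of measures on $\R$ that are bi-Lipschitz images of a common log-concave measure.
It gives a geometric rate depending only on the bi-Lipschitz constant, up to an explicit term that measures the mass near steep tails and is assumed to be small.
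For densities bounded above and below on compact intervals, this term is zero at every $\sigma$.
In that case $O(\log(1/\delta))$ iterations of the unmodified procedure reach KL accuracy $\delta$, whatever the noise and the initial coupling.
For two distinct such densities on $[0,1]$, IPF needs at least of order $\sigma^{-2}$ iterations to reach a small fixed accuracy (Proposition~\ref{prop:ipf}).

We also show that restrictions on both the targets and the dimension are necessary.
For each large $i$ there are two-point targets on the line for which the error after $i$ iterations is at least $i^{-17}$ (Proposition~\ref{prop:atoms}).
For standard Gaussian targets in the plane and suitable initial couplings, the asymptotic contraction factor tends to one as $\sigma\to0$ (Proposition~\ref{prop:plane}).

All results concern exact iterations, without learning or discretization errors.

\subsection{Structure of the Paper}

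Section~\ref{sec:background} recalls the bridge problem and the two procedures.
Section~\ref{sec:main} states the main theorem and describes its proof.
Section~\ref{sec:literature} discusses earlier work.
Section~\ref{sec:applications} contains the special cases and the lower bounds, and Section~\ref{sec:discussion} lists what remains open.
Proofs are in Appendix~\ref{app:proofs}.

\subsection{Notation and Preliminaries}

Processes are continuous, indexed by $[0,1]$, and real-valued except in Section~\ref{sec:plane}.
The coordinate process is $X$.
For a probability measure (PM) $P$ on paths, $P_t$ and $P_{s,t}$ are marginal laws, and $P_{s|t}$ is the law of $X_s$ given $X_t$.
The reference $R$ is the law of $X_0+\sigma W$ with $X_0\sim\Gamma$.
For a coupling $C$ of $\Gamma$ and $\Upsilon$, $\Pi(C)$ is the mixture of the bridges of $R$ with endpoints drawn from $C$.
All targets have finite moments of every order.
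We write $\omega_t=t(1-t)$, and $\cN(m,v)$ for the normal law with mean $m$ and variance $v$.
A prime on a function is a spatial derivative.
The total variation distance is $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

\section{Schr\"odinger Bridge Problems}\label{sec:background}

\subsection{Dynamic and Static Versions}

Let $S^*_{0,1}$ be the coupling of $\Gamma$ and $\Upsilon$ that minimizes
\[
\frac{1}{2\sigma^2}\,\E_C|X_1-X_0|^2+\KL{C}{\Gamma\otimes\Upsilon}.
\]
The Schr\"odinger bridge is $S^*=\Pi(S^*_{0,1})$.
The log-density of $S^*_{0,1}$ with respect to $\Gamma\otimes\Upsilon$ has the form $\varphi_0(x)+\varphi_1(y)-|x-y|^2/(2\sigma^2)$, with $\varphi_0\in L^1(\Gamma)$ and $\varphi_1\in L^1(\Upsilon)$ \citep[Section 4]{nutz2022}.
Consequently, if $\Upsilon$ has a bounded density, then $\KL{S^*}{R}<\infty$ and
\begin{equation}\label{eq:pyth}
\KL{P}{S^*}=\KL{P}{R}-\KL{S^*}{R}
\qquad\text{whenever } P_0=\Gamma,\ P_1=\Upsilon .
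\end{equation}
The same identity holds for the endpoint laws.

\subsection{Iterative Proportional Fitting}

IPF starts from $F^{(0)}=R$.
For odd $i$, $F^{(i)}$ is obtained by reweighting $F^{(i-1)}$ with a function of $X_1$ so that the terminal law becomes $\Upsilon$.
For even $i$, the weight is a function of $X_0$ and restores the initial law $\Gamma$.

\subsection{Iterated Diffusion Bridge Mixtures}

Under $\Pi=\Pi(C)$,
\begin{equation}\label{eq:interp}
X_t=(1-t)X_0+tX_1+\sigma\sqrt{\omega_t}\,\xi ,
\end{equation}
where $\xi\sim\cN(0,1)$ is independent of the endpoints.
Let $\rho_t$ be the density of $X_t$, and define the forward and backward drifts
\[
b_t(z)=\frac{\E_\Pi[X_1|X_t=z]-z}{1-t},\qquad
\hb_t(z)=\frac{z-\alpha_t(z)}{t},\qquad
\alpha_t(z)=\E_\Pi[X_0|X_t=z].
\]
The diffusion bridge mixture (DBM) transport $M=M(C)$ is the law of the solution to
\begin{equation}\label{eq:dbm}
dX_t=b_t(X_t)\,dt+\sigma\,dW_t,\qquad X_0\sim\Gamma,
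\end{equation}
whose marginal distributions are those of $\Pi$.
It exists and is unique for every $C$ (Lemma~\ref{lem:dbm}).
We write $C^+=M_{0,1}$ for its endpoint coupling.
The IDBM iterates are
\[
M^{(i)}=M(C^{(i-1)}),\qquad C^{(i)}=(C^{(i-1)})^+,\qquad i\ge1 .
\]

\section{Noise-Independent Convergence}\label{sec:main}

\subsection{Target Class}

Let $\Lambda$ be a log-concave PM.
Its density is $\lambda=e^{-V}$ on an open interval $\cX$, possibly unbounded, with $V$ convex.
Given $\kappa\ge1$, we call the pair $(\Gamma,\Upsilon)$ \emph{$\kappa$-comparable to $\Lambda$} if $\Gamma$ and $\Upsilon$ are the images of $\Lambda$ under maps $g_0,g_1:\R\to\R$ with
\[
\kappa^{-1}\le\frac{g_j(y)-g_j(x)}{y-x}\le\kappa,\qquad x<y,\quad j=0,1 .
\]
The densities of $\Gamma$ and $\Upsilon$ may be discontinuous and may have any number of modes.

The noise level enters through the set on which $\lambda$ varies quickly at scale $\sigma$.
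With $V'$ the right derivative, put
\[
Z_\sigma=\{x\in\cX:\sigma|V'(x)|>1\},\qquad
\eta_\sigma=\int e^{-\dist(x,Z_\sigma)/\sigma}\,\Lambda(dx).
\]
We set $\eta_\sigma=0$ when $Z_\sigma$ is empty.
A jump of the density to zero at an endpoint of $\cX$ does not contribute to $Z_\sigma$.

\subsection{Convergence Theorem}

\begin{theorem}[IDBM convergence, uniformly in the noise]\label{thm:main}
For every $\kappa\ge1$ there are $K<\infty$ and $\theta\in(0,1)$, depending only on $\kappa$, with the following property.
Let $(\Gamma,\Upsilon)$ be $\kappa$-comparable to a log-concave PM $\Lambda$ on $\R$, and let $\sigma>0$ satisfy $\eta_\sigma\le1/3$.
Start IDBM from any coupling $C^{(0)}$, and set $E_i=\KL{C^{(i)}}{S^*_{0,1}}$.
Then, for all $i\ge3$:
\begin{enumerate}
\item[(i)] $E_i\le K$;
\item[(ii)] $E_{i+1}\le\theta\,(E_i+\sqrt{\eta_\sigma})$;
\item[(iii)] $\KL{M^{(i+1)}}{S^*}\le E_i\le K\,(\theta^{i-3}+\sqrt{\eta_\sigma})$.
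\end{enumerate}
\end{theorem}

The initial divergence $E_0$ may be infinite.
Part (i) is what removes even a logarithmic dependence on $\sigma$ from the iteration count.

\subsection{Outline of the Argument}

The reduction in KL divergence achieved by one iteration is at least
\[
\cB(C)=\KL{M(C)}{\Pi(C^+)},
\]
which measures how far the bridges of $M(C)$ are from being Brownian.
The central estimate states that, for $C=C^{(i)}$ with $i\ge2$,
\begin{equation}\label{eq:key}
\KL{C^+}{S^*_{0,1}}\le K_1\,\big(\cB(C)+\sqrt{\eta_\sigma}\big),
\end{equation}
where $K_1$ depends only on $\kappa$.
It is proved in three steps.

First, two iterations localize the coupling.
Solutions to a scalar SDE driven by the same noise do not cross, so the first iteration makes the endpoints positively dependent.
Positive dependence prevents $\rho_t$ from concentrating.
In the second iteration, this keeps the endpoints within a distance of order $\sigma$ of the monotone transport map.

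Second, $\cB(C)$ controls a Fisher information.
It compares the law of $X_t$ given $X_1$ with a Gibbs measure whose potential contains an antiderivative of $\hb_t$.
By localization, and after a truncation in the steep tails, this potential is a Lipschitz perturbation of a strongly convex function at scale $\sigma$.
A logarithmic Sobolev inequality turns the Fisher bound into a KL bound at an intermediate time.

Third, the Gibbs measure determines a Doob $h$-transform of $R$, and Gr\"onwall's inequality carries the KL bound back to time zero.
By \eqref{eq:pyth}, $C^+$ is at least as close to $S^*_{0,1}$ as it is to the endpoint law of that $h$-transform.
No regularity estimate for $S^*$ is needed.

The dimension is used twice: for the order structure in the first step, and for the existence of an antiderivative of the drift in the second.

\section{Additional Related Literature}\label{sec:literature}

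Convergence without a rate is studied by \citet{peluchetti2023} and \citet{shi2023}.
The closest quantitative result is that of \citet{gentiloni2025}.
They prove geometric KL convergence in any dimension, for strongly or weakly log-concave targets, when the time horizon is large enough.
For a Brownian reference this means large $\sigma$.
\citet{sokolov2025} prove a geometric rate for discrete-time iterations on finite state spaces, with constants involving the smallest reference probabilities.
\citet{kholkin2024} analyze Gaussian targets for a procedure that combines both kinds of fitting.
None of these results gives a rate that is uniform as $\sigma\to0$ over a nonparametric class.

At $\sigma=0$ the iteration becomes the rectified flow of \citet{liu2023}.
On the line, one rectification gives the optimal transport whenever the flow is well posed \citep{hertrich2025}.
This does not determine the behavior for $\sigma>0$, because the KL divergence resolves the coupling at scale $\sigma$.
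Proposition~\ref{prop:atoms} shows that the noisy iteration can be slow on the line.
In higher dimensions, \citet{hertrich2025} construct non-optimal fixed points at $\sigma=0$ and note that these suggest slow convergence at small noise.
For IPF, the time scale $\sigma^{-2}$ is known from \citet{berman2020}.
Proposition~\ref{prop:ipf} is an elementary version of that slowdown, included so that the two procedures can be compared on the same targets.

Our localization estimate uses the forward-backward martingale decomposition of \citet{lyons1988}, in the way it is commonly used for off-diagonal bounds on symmetric diffusions.
Logarithmic Sobolev inequalities on sets of couplings were studied, for a different dynamics, by \citet{conforti2023}.
The inequality used here is for a measure built from the current iterate.

\section{Applications}\label{sec:applications}

\subsection{Transports Between Bounded Densities}

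\begin{corollary}\label{cor:bounded}
Suppose that each of $\Gamma$ and $\Upsilon$ is supported on a compact interval, on which its density takes values in $[\kappa^{-1},\kappa]$.
Then, for every $\sigma>0$, every initial coupling and every $i\ge4$,
\[
\KL{M^{(i)}}{S^*}\le K\theta^{i-4},
\]
where $K$ and $\theta<1$ depend only on $\kappa$.
\end{corollary}

By Pinsker's inequality the total variation distance also decays geometrically, uniformly in $\sigma$.
IPF behaves differently on every nontrivial pair of this kind supported on $[0,1]$.

\begin{proposition}[IPF lower bound]\label{prop:ipf}
Let $\Gamma\ne\Upsilon$ be supported on $[0,1]$, with densities in $[\kappa^{-1},\kappa]$ there, and let $w>0$ be their $1$-Wasserstein distance.
If $\sigma\le1$ and $i\le w^2/(16\sigma^2\log(3\kappa^2))$, then
\[
\mathrm{TV}(F^{(i)},S^*)\ge\frac w2-2e^{-w^2/(16\sigma^2)} .
\]
\end{proposition}

\subsection{Mixture Transports}

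\begin{corollary}\label{cor:mixtures}
In each case below there are $K<\infty$ and $\theta<1$, depending only on $\Gamma$ and $\Upsilon$, such that the bound holds for every initial coupling and every $i\ge4$.
\begin{enumerate}
\item[(i)] If $\Gamma$ and $\Upsilon$ are finite mixtures of nondegenerate Gaussian laws on $\R$, then
\[
\KL{M^{(i)}}{S^*}\le K\big(\theta^i+e^{-1/(4\sigma^2)}\big)\qquad\text{for all }0<\sigma\le1/2 .
\]
\item[(ii)] If $\Gamma$ and $\Upsilon$ are finite mixtures of Laplace or logistic laws, then
\[
\KL{M^{(i)}}{S^*}\le K\theta^i\qquad\text{for all }0<\sigma\le1 .
\]
\end{enumerate}
\end{corollary}

Part (i) covers the targets of the mixture experiment in \citet[Section 6.2]{peluchetti2023}.

\subsection{Two-Point Transports}

No geometric rate is valid for all targets on the line.

\begin{proposition}[Polynomial lower bound]\label{prop:atoms}
Let $\sigma=1$.
For every sufficiently large $n$ there is a two-point PM $\Gamma=\Upsilon$ on $\R$ such that IDBM, started from $\Gamma\otimes\Upsilon$, satisfies
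$\KL{C^{(n)}}{S^*_{0,1}}\ge n^{-17}$.
\end{proposition}

The example has a heavy atom at $0$ and a light atom at $L$.
Bridges from $0$ to $L$ do meet bridges from $L$ to $0$.
Where they meet, however, both are outnumbered by excursions of bridges from $0$ to $0$.
As a result every bridge mixture is almost Markov, and an iteration barely changes it.

\subsection{Gaussian Transports in the Plane}\label{sec:plane}

The next statement quantifies, in a solvable case, the multivariate slowdown reported by \citet{peluchetti2023}.

\begin{proposition}[Dimension two]\label{prop:plane}
Let $\Gamma=\Upsilon$ be the standard Gaussian law on $\R^2$.
There is a nondegenerate Gaussian coupling $C^{(0)}$ such that, for every $0<\sigma\le1$,
\[
\limsup_{i\to\infty}\KL{C^{(i)}}{S^*_{0,1}}^{1/i}\ge(1-\sigma^2/2)^2 .
\]
\end{proposition}

\section{Discussion}\label{sec:discussion}

For densities bounded above and below on an interval, the number of IDBM iterations needed for a given accuracy stays bounded as the noise vanishes.
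For distinct targets on $[0,1]$, the number of IPF iterations does not.
This settles the small-noise comparison of the two procedures on a nonparametric class defined by density bounds alone.

The results have three limitations.
The constants are not optimized, and the proof gives a poor dependence on $\kappa$.
We do not know whether the additive term in Corollary~\ref{cor:mixtures}(i) can be removed, or whether one regular target suffices when the other is arbitrary.
Finally, we do not solve the problem, raised by \citet{peluchetti2023}, of designing a noise-robust procedure in higher dimensions.
Proposition~\ref{prop:plane} shows that a procedure with a guarantee like Theorem~\ref{thm:main} would have to differ from IDBM, or else accept restrictions on its initialization or an additive error.

\appendix
\section{Proofs}\label{app:proofs}

Dividing space by $\sigma$ changes neither $\kappa$, nor $\eta_\sigma$, nor any KL divergence.
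Until the end of the proof of Theorem~\ref{thm:main} we therefore take $\sigma=1$ and write $Z=Z_1$ and $\eta=\eta_1$.
The notation $A\lesssim B$ means $A\le cB$ with $c$ depending only on $\kappa$.
The norm of $L^2(\rho_t)$ is $\|\cdot\|_t$.

\subsection*{Standard Tools}

We use the chain rule and the data processing inequality for the KL divergence.
We also use the variational inequality
\begin{equation}\label{eq:dv}
\E_PF\le\KL{P}{Q}+\log\E_Qe^F\qquad\text{for bounded }F .
\end{equation}
Suppose that $dX_t=\beta_t\,dt+dW_t$ under $P$, with $\beta$ adapted.
Suppose that $dX_t=c_t(X_t)\,dt+dW_t$ under $Q$, with $c$ of linear growth, and that the initial laws agree.
Girsanov's theorem gives
\begin{equation}\label{eq:girsanov}
\KL{P}{Q}\le\frac12\,\E_P\int|\beta_t-c_t(X_t)|^2\,dt .
\end{equation}
If $c=0$ and $\beta$ is the drift in the natural filtration, equality holds \citep{leonard2012}.

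\begin{lemma}\label{lem:lsi}
Let $Q$ have density $q\propto e^{-A_0-A_1-A_2}$ on an interval.
Assume that $A_0$ is $c$-strongly convex, $A_1$ is $\ell$-Lipschitz, and $|A_2|\le\ell$, where $c,\ell>0$.
There is $k=k(c,\ell)$ such that $Q$ has variance at most $k$ and
\[
\KL{P}{Q}\le k\int\big|(\log(p/q))'\big|^2\,dP,\qquad
\Big|\int z\,dP-\int z\,dQ\Big|^2\le k\,\KL{P}{Q}.
\]
The first inequality holds for every $P$ with a locally absolutely continuous density $p$ on the interval, and the second for every $P$ with a finite mean.
\end{lemma}

\begin{proof}
Extend $A_1$ to an $\ell$-Lipschitz function on $\R$, and let $\overline A_1(z)$ be its average over $[z-r,z+r]$, with $r=2\ell/c$.
Then $|\overline A_1''|\le c/2$ and $|A_1-\overline A_1|\le\ell r$.
The potential of $Q$ is thus a bounded perturbation of a $(c/2)$-strongly convex function.
The Bakry-\'Emery criterion and the Holley-Stroock perturbation lemma give the first inequality.
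Herbst's argument then shows that $Q$ is sub-Gaussian about its mean, which bounds the variance and, through \eqref{eq:dv}, gives the second inequality.
These three results are in \citet[Chapter 5]{bgl2014}.
\end{proof}

Call a coupling \emph{monotone} if each endpoint is stochastically increasing in the other.

\begin{lemma}\label{lem:dbm}
Let $C$ be any coupling of $\Gamma$ and $\Upsilon$.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:dbm} has a unique weak solution $M$ with the marginal distributions of $\Pi(C)$.
It is Markov, and
\begin{equation}\label{eq:backward}
X_t=X_1-\int_t^1\hb_s(X_s)\,ds+\overline W_{1-t},
\end{equation}
where $\overline W$ is a Brownian motion in the filtration of the reversed process.
In particular, the time reversal of $M$ is the DBM transport of the coupling with its endpoints exchanged.
\item[(ii)] If $\Gamma$ and $\Upsilon$ have no atoms, then $C^+$ is monotone.
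\item[(iii)] If $\Upsilon$ has a bounded density, then
\begin{equation}\label{eq:decrease}
\KL{C^+}{S^*_{0,1}}+\cB(C)=\KL{M}{S^*}\le\KL{C}{S^*_{0,1}} .
\end{equation}
\end{enumerate}
\end{lemma}

Parts (i) and (iii) appear, under regularity assumptions, in \citet{peluchetti2023} and \citet{shi2023}.
We check that no such assumption is needed here.

\begin{proof}
(i) By \eqref{eq:interp}, $\rho$ is positive, and $\rho,b,\hb$ are smooth on $(0,1)\times\R$.
They satisfy
\begin{equation}\label{eq:fp}
\partial_t\rho+(\rho b)'=\tfrac12\rho'',\qquad b-\hb=\rho'/\rho,
\end{equation}
and
\begin{equation}\label{eq:drifts}
b_t(X_t)=\E_\Pi\Big[X_1-X_0-\sqrt{\tfrac{t}{1-t}}\,\xi\,\Big|\,X_t\Big],\qquad
\hb_t(X_t)=\E_\Pi\Big[X_1-X_0+\sqrt{\tfrac{1-t}{t}}\,\xi\,\Big|\,X_t\Big].
\end{equation}
Hence $\int_0^1(\|b_t\|_t+\|\hb_t\|_t)\,dt<\infty$.
The superposition principle \citep{trevisan2016} states that a weakly continuous solution to a Fokker-Planck equation with integrable coefficients is the family of marginals of a solution to the corresponding martingale problem.
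This gives existence.
For $s>0$, local Lipschitz continuity of $b$ makes $(X_t)_{s\le t<1}$ the unique strong solution started at $X_s$.
The Markov property follows, and so does uniqueness, by continuity of paths.

On compact subintervals of $(0,1)$ the drift has finite energy.
By the time reversal theorem of \citet{follmer1985}, the reversed process then has drift $-b+\rho'/\rho=-\hb$.
Integrability of $\hb$ extends this to $[0,1]$.

(ii) Fix $0<s<t<1$.
Strong solutions driven by the same noise coincide after they meet.
Thus $X_t$ is stochastically increasing in $X_s$, and \eqref{eq:backward} gives the reverse statement.
For atomless marginals, monotonicity is equivalent to concavity of the copula in each argument \citep[Section 5.2]{nelsen2006}.
Copulas converge under weak convergence to a law with atomless marginals, so we may let $s\to0$ and $t\to1$.

(iii) The equality is the chain rule, because $S^*$ has Brownian bridges.
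In its natural filtration $(\mathcal F_t)$, $\Pi$ has drift $\beta_t=\E_\Pi[(X_1-X_t)/(1-t)\,|\,\mathcal F_t]$, and $\E_\Pi[\beta_t|X_t]=b_t(X_t)$.
Jensen's inequality and \eqref{eq:girsanov} give $\KL{M}{R}\le\KL{\Pi}{R}$.
Now apply \eqref{eq:pyth}, and note that $\KL{\Pi}{S^*}=\KL{C}{S^*_{0,1}}$.
\end{proof}

\subsection*{Localization}

From here on, the hypotheses of Theorem~\ref{thm:main} are in force.
Since $\lambda$ is bounded, $\Gamma$ and $\Upsilon$ have bounded densities.
Set $U_0=g_0^{-1}(X_0)$ and $U_1=g_1^{-1}(X_1)$; both have law $\Lambda$.
Call a coupling $C$ \emph{localized} if, for every Borel set $A$ and every $r\ge0$,
\begin{equation}\label{eq:loc}
C\big(U_0\in A,\ U_1\in A,\ |U_1-U_0|\ge r\big)\le4\,\Lambda(A)\,e^{-r^2/(8\kappa^2)} .
\end{equation}

\begin{lemma}\label{lem:loc}
If $C$ is monotone, then $C^+$ is localized.
\end{lemma}

\begin{proof}
Let $\Phi$ and $\Phi_t$ be the distribution functions of $\Lambda$ and of $X_t$.
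Put $I=\lambda\circ\Phi^{-1}$ on $(0,1)$, and $I(0)=I(1)=0$.
The function $I$ is concave, since $I'=-V'\circ\Phi^{-1}$.
We first show that
\begin{equation}\label{eq:profile}
\rho_t\le2\kappa\,I(\Phi_t),\qquad 0<t<1 .
\end{equation}
By symmetry, assume $t\le1/2$.
Monotonicity lets us write $X_1$ as a function of $U_0$ and an independent uniform variable, nondecreasing in $U_0$.
Condition on that uniform variable and on $\xi$.
By \eqref{eq:interp}, $X_t$ is then an increasing function of $U_0$ with difference quotients at least $1/(2\kappa)$.
Its generalized inverse is $2\kappa$-Lipschitz.
The conditional distribution function $\Psi$ of $X_t$ is therefore Lipschitz, and $\Psi'\le2\kappa I(\Psi)$ almost everywhere.
Averaging and applying Jensen's inequality proves \eqref{eq:profile}.

Now work under $M$.
Each variable $q_t=\Phi_t(X_t)$ is uniform on $(0,1)$.
Let $f$ be smooth on $(0,1)$, with $f'$ compactly supported and $|f'|I\le1$.
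By \eqref{eq:fp}, $\partial_t\Phi_t=-\rho_tb_t+\rho_t'/2$.
For $0<s<t<1$, It\^o's formula gives
\[
f(q_t)-f(q_s)=\int_s^t\Big(f'(q_u)\rho_u'(X_u)+\tfrac12f''(q_u)\rho_u(X_u)^2\Big)du+N,
\qquad N=\int_s^tf'(q_u)\rho_u(X_u)\,dW_u .
\]
The time integral involves only the marginal densities.
By Lemma~\ref{lem:dbm}(i), the same computation for the reversed process expresses $f(q_s)-f(q_t)$ as that same time integral plus a backward stochastic integral $\overline N$.
Subtracting,
\[
f(q_t)-f(q_s)=\tfrac12(N-\overline N).
\]
By \eqref{eq:profile}, both stochastic integrals have quadratic variation at most $4\kappa^2$.
Hence $M(|N|>r\,|\,X_s)$ and $M(|\overline N|>r\,|\,X_t)$ are at most $2e^{-r^2/(8\kappa^2)}$.
For open $A\subseteq\cX$ we obtain
\[
M\big(q_s,q_t\in\Phi(A),\ |f(q_t)-f(q_s)|>r\big)\le4\,\Lambda(A)\,e^{-r^2/(8\kappa^2)} .
\]
As $(\Phi^{-1})'=1/I$, we can let $f\to\Phi^{-1}$ locally uniformly.
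Then let $s\to0$ and $t\to1$, so that $q_s\to\Phi(U_0)$ and $q_t\to\Phi(U_1)$ almost surely.
Fatou's lemma gives \eqref{eq:loc} for open $A$, with a strict inequality inside the probability.
Continuity of the bound in $r$ and outer regularity of $\Lambda$ complete the proof.
\end{proof}

\subsection*{A Bound on the Backward Drift}

Let $J=\cX\setminus Z$.
It is an interval, because $V'$ is monotone.
If $Z\ne\emptyset$, then $J$ has length greater than one: otherwise every point of $\cX$ would be within distance one of $Z$, giving $\eta\ge1/e>1/3$.

Define $\tl$ on $\overline\cX$ as the continuous function that equals $\lambda$ on $J$ and decays like $e^{-\dist(x,J)}$ away from $J$.
Then
\begin{equation}\label{eq:envelope}
\tl\ge\lambda,\qquad \log\tl\text{ is $1$-Lipschitz},\qquad \int_\cX\t\lambda_{\mathrm{env}}\le1+2e^2\eta,
\end{equation}
where $\t\lambda_{\mathrm{env}}$ stands for $\tl(x)\,dx$.
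For the last bound, let $x$ be an endpoint of $J$ adjacent to $Z$.
The integral of $\tl$ beyond $x$ is at most $\lambda(x)$.
The unit subinterval of $J$ ending at $x$ has $\Lambda$-mass at least $\lambda(x)/e$ and at most $e\eta$.

For $x\in\overline J$, let $B_j=[x-j,x+j]$.
We have
\begin{equation}\label{eq:doubling}
\Lambda(B_j)\le2e^{j+1}\Lambda(B_1),\qquad j\ge1 .
\end{equation}
Indeed, if $J$ has length at most one, then $J=\cX$ and $\Lambda(B_1)=1$.
Otherwise $\Lambda(B_1)\ge\tl(x)/e$, while $\Lambda(B_j)\le2e^j\tl(x)$.

Let $\pi$ be the nearest-point projection onto $\overline\cX$, and define
\[
g_t=(1-t)g_0+tg_1,\qquad a_t=g_0\circ\pi\circ g_t^{-1},\qquad v_t=(g_1-g_0)\circ g_t^{-1}.
\]
The lines $t\mapsto g_t(x)$, $x\in\cX$, are the paths of the monotone transport.
The map $a_t$ recovers their starting points, and $v_t$ is their velocity field.
The difference quotients of $g_t$ lie in $[\kappa^{-1},\kappa]$, and $v_t$ is $\kappa^2$-Lipschitz.

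\begin{lemma}\label{lem:drift}
There is $K_0=K_0(\kappa)$ such that every localized coupling satisfies
\begin{align}
&\|b_t-v_t\|_t\lesssim(1-t)^{-1/2},\qquad\|\hb_t-v_t\|_t\lesssim t^{-1/2},&&0<t<1,\label{eq:l2drift}\\
&\big\|(|\alpha_t-a_t|-K_0)_+\big\|_t^2\lesssim\sqrt\eta,&&1/3\le t\le2/3.\label{eq:clip}
\end{align}
\end{lemma}

\begin{proof}
Work under $\Pi$.
Let $D=|U_1-U_0|+|\xi|$.
By \eqref{eq:loc} with $A=\R$, $\E D^4\lesssim1$.
By \eqref{eq:interp}, $g_t^{-1}(X_t)$ is within a constant multiple of $D$ of both $U_0$ and $U_1$.
Therefore
\begin{equation}\label{eq:near}
|X_0-a_t(X_t)|+|X_1-X_0-v_t(X_t)|\lesssim D .
\end{equation}
Together with \eqref{eq:drifts}, this proves \eqref{eq:l2drift}.

Fix $t\in[1/3,2/3]$ and $z=g_t(x)$.
Write $m=(1-t)X_0+tX_1$.
Conditioning on $X_t=z$ reweights $C$ by $k=e^{-(z-m)^2/(2\omega_t)}$.
There are three cases.

\emph{Case 1: $x\in\overline J$.}
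For an integer $j_0$, \eqref{eq:loc} and \eqref{eq:doubling} give
\[
C(U_0\in B_1,\ |U_1-U_0|\ge j_0)\le\sum_{j\ge j_0}4\Lambda(B_{j+2})e^{-j^2/(8\kappa^2)}\le\tfrac12\Lambda(B_1),
\]
provided $j_0=j_0(\kappa)$ is large.
On the rest of the event $\{U_0\in B_1\}$ we have $|m-z|\le\kappa(j_0+1)$.
Hence $\E k\gtrsim\Lambda(B_1)$.

Let $Y=\max(|U_0-x|,|U_1-x|)$, and consider the event $\{j\le Y<j+1\}$.
If $|U_1-U_0|<j/2$ there, then $U_0$ and $U_1$ lie on the same side of $x$, at distance at least $j/2$ from it.
In that case $|m-z|\ge j/(2\kappa)$.
The rest of the event is controlled by \eqref{eq:loc}.
Thus
\[
\E[k;\,j\le Y<j+1]\le\Lambda(B_{j+1})\big(e^{-j^2/(2\kappa^2)}+4e^{-j^2/(32\kappa^2)}\big).
\]
Multiply by $j+1$, sum over $j\ge0$, and use \eqref{eq:doubling}.
This gives $\E[Yk]\lesssim\Lambda(B_1)$, and so $\E[Y|X_t=z]\lesssim1$.
In particular,
\begin{equation}\label{eq:pointwise}
|\alpha_t(z)-a_t(z)|\lesssim1,\qquad\E\big[|m-z|\,\big|\,X_t=z\big]\lesssim1 .
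\end{equation}

\emph{Case 2: $x\notin\overline\cX$ and $\pi(x)\in\overline J$.}
Suppose that $x_+=\pi(x)$ is the right endpoint of $\cX$; the left endpoint is symmetric.
Let $z_+=g_t(x_+)<z$.
Almost surely,
\[
0\le(1-t)\big(g_0(x_+)-X_0\big)\le z_+-m .
\]
The function $z\mapsto\E[m|X_t=z]$ is nondecreasing, since its derivative is a conditional variance divided by $\omega_t$.
Applying \eqref{eq:pointwise} at $z_+$ gives $|\alpha_t(z)-a_t(z)|\lesssim1$.

\emph{Case 3: $\pi(x)\notin\overline J$.}
Let $\mathcal E$ be the event that $X_t$ falls in this case.
It is empty if $Z$ is empty.
On $\mathcal E$, both $U_0$ and $U_1$ are within $cD$ of $Z$, for some $c=c(\kappa)$.
The set $\{\dist(\cdot,Z)\le r\}$ has $\Lambda$-mass at most $\eta e^r$.
If $D\ge j$, then $|U_1-U_0|\ge j/2$ or $|\xi|\ge j/2$.
Using \eqref{eq:loc} and the independence of $\xi$,
\[
\Pi(\mathcal E)\le\sum_{j\ge0}\eta\,e^{c(j+1)}\big(4e^{-j^2/(32\kappa^2)}+2e^{-j^2/8}\big)\lesssim\eta .
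\]

Choose $K_0$ to bound $|\alpha_t-a_t|$ in Cases 1 and 2.
By Jensen's inequality and \eqref{eq:near}, the left side of \eqref{eq:clip} is at most a constant multiple of $\E[D^2;\mathcal E]$.
The Cauchy-Schwarz inequality bounds this by a constant multiple of $\sqrt\eta$.
\end{proof}

\subsection*{The Information Contained in $\cB(C)$}

Define
\[
e_t(z)=b_t(z)-\frac{\E_M[X_1|X_t=z]-z}{1-t}.
\]
Here the expectation is under $M$, whereas the one defining $b$ is under $\Pi$.

\begin{lemma}\label{lem:fisher}
Suppose that $\cB(C)<\infty$.
For $dt\,\Upsilon(dy)$-almost every $(t,y)$, the law $M_{t|1}(\cdot|y)$ has a locally absolutely continuous density $p_t(\cdot|y)$.
The function
\[
w_t(z,y)=\partial_z\log p_t(z|y)+\hb_t(z)-\frac{y-z}{1-t}
\]
satisfies
\begin{equation}\label{eq:fisher}
\int_0^1\|e_t\|_t^2\,dt\le\int_0^1\E_M\,w_t(X_t,X_1)^2\,dt\le2\cB(C).
\end{equation}
\end{lemma}

\begin{proof}
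Let $\zeta(t,z,y)$ be smooth, with compact support in $(0,1)\times\R^2$.
Put $H(t,z,y)=\int_{-\infty}^z\zeta(t,x,y)\,dx$.
With all functions evaluated at $(t,X_t,X_1)$, define the bounded path functional
\[
F=-\int_0^1\Big(\partial_tH+\tfrac12\partial_z\zeta+\zeta\,\frac{X_1-X_t}{1-t}+\tfrac12\zeta^2\Big)dt .
\]
The function $H$ vanishes near $t=0$ and $t=1$.
Under a Brownian bridge, It\^o's formula therefore gives $F=\int\zeta\,dW-\frac12\int\zeta^2dt$.
Thus $\E_{\Pi(C^+)}e^F=1$, and \eqref{eq:dv} yields $\E_MF\le\cB(C)$.

Under $M$, apply It\^o's formula in reversed time, using \eqref{eq:backward}.
In that filtration $X_1$ is known from the start, so
\[
\E_M\int_0^1\big(-\partial_tH-\hb_t\,\zeta+\tfrac12\partial_z\zeta\big)\,dt=0 .
\]
Substituting this in $\E_MF$ gives
\[
\mathcal L(\zeta):=\E_M\int_0^1\Big[\zeta\Big(\hb_t-\frac{X_1-X_t}{1-t}\Big)-\partial_z\zeta\Big]dt
\le\cB(C)+\frac12\,\E_M\int_0^1\zeta^2\,dt .
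\]
Rescaling $\zeta$ shows that the linear functional $\mathcal L$ has norm at most $\sqrt{2\cB(C)}$ on $L^2(dt\,M_{t,1})$.
Let $w$ be its Riesz representative.
Take product test functions and disintegrate.
For almost every $(t,y)$, the measure $P=M_{t|1}(\cdot|y)$ has distributional derivative
\[
P'=\Big(w_t-\hb_t+\frac{y-z}{1-t}\Big)P .
\]
The right side is a locally finite measure, so $P$ has a density.
The same equation then shows that this density is locally absolutely continuous, and it identifies $w$ with the function in the statement.

By dominated convergence, the representation of $\mathcal L$ extends to test functions that do not depend on $y$.
For these, integration by parts and $\hb+\rho'/\rho=b$ give $\E_M[w_t|X_t]=e_t(X_t)$.
Jensen's inequality proves the first inequality in \eqref{eq:fisher}.
\end{proof}

\subsection*{From an Intermediate Time to the Endpoints}

Fix $s\in[1/3,2/3]$.
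Call a measurable function $a:\R\to\R$ \emph{admissible} if $|a-a_s|\le K_0$.
For such a function, define the PMs
\[
Q^y(dz)=\frac1{\mathcal Z(y)}\exp\Big(-\frac{(y-z)^2}{2(1-s)}-\frac1s\int_0^z(x-a(x))\,dx\Big)dz,
\]
where $\mathcal Z(y)$ is the normalizing constant, and set
\[
\cD(s,a)=\int\KL{M_{s|1}(\cdot|y)}{Q^y}\,\Upsilon(dy).
\]
The potential of $Q^y$ is $A_0+A_1$, where
\begin{equation}\label{eq:potential}
A_0'(z)=\frac{z-sy-(1-s)a_s(z)}{\omega_s},\qquad A_1'(z)=\frac{a_s(z)-a(z)}s .
\end{equation}
We have $|A_1'|\le3K_0$.
Since $(1-s)g_0'/g_s'=1-sg_1'/g_s'$, we also have $0\le(1-s)a_s'\le1-s\kappa^{-2}$ almost everywhere.
Hence
\begin{equation}\label{eq:curvature}
\kappa^{-2}\le A_0''\le1/\omega_s .
\end{equation}
Lemma~\ref{lem:lsi} therefore applies to every $Q^y$, with a constant depending only on $\kappa$.
If $y=g_1(x)$ with $x\in\cX$, the minimizer of $A_0$ is $g_s(x)$.

\begin{lemma}\label{lem:transfer}
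For every coupling $C$, every $s\in[1/3,2/3]$ and every admissible $a$,
\[
\KL{C^+}{S^*_{0,1}}\lesssim\cD(s,a)+\int_0^s\|e_t\|_t^2\,dt+\eta .
\]
\end{lemma}

\begin{proof}
Assume that the right side is finite.

\emph{Step 1: an $h$-transform.}
On the interval $g_1(\cX)$, define
\[
\widetilde\upsilon=(\tl\circ g_1^{-1})\,(g_1^{-1})',\qquad\psi=\widetilde\upsilon/\mathcal Z,
\]
and set both functions to zero elsewhere.
By \eqref{eq:envelope}, $\widetilde\upsilon$ dominates the density of $\Upsilon$, and $\log\int\widetilde\upsilon\lesssim\eta$.
Moreover, on $g_1(\cX)$, $\log\widetilde\upsilon$ is the sum of a $\kappa$-Lipschitz function and a function bounded by $\log\kappa$.

Let $y=g_1(x)$ with $x\in\cX$, and let $z_0=g_s(x)$.
Integration by parts gives $\int(z-z_0)(A_0'+A_1')\,dQ^y=1$.
By \eqref{eq:curvature},
\[
\kappa^{-2}\int(z-z_0)^2\,dQ^y\le1+3K_0\int|z-z_0|\,dQ^y .
\]
The mean of $Q^y$ is thus within a constant of $z_0$.
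It follows that
\begin{equation}\label{eq:logZ}
(\log\mathcal Z)'(y)=\frac{\int z\,dQ^y-y}{1-s}=g_0(g_1^{-1}(y))-y+r(y),\qquad|r|\lesssim1 .
\end{equation}

For $0\le t\le s$, define
\[
H_t(dy|z)=\frac1{h_t(z)}\,\psi(y)\,\cN(z,1-t)(dy),
\]
where $h_t(z)$ normalizes.
By \eqref{eq:logZ}, the potential of $H_t(\cdot|z)$ is the sum of a Lipschitz function, a bounded function, and a function with derivative
\[
\frac{y-z}{1-t}-y+g_0(g_1^{-1}(y)).
\]
The last function is $\kappa^{-2}$-strongly convex.
So $h_t$ is finite, and Lemma~\ref{lem:lsi} applies to $H_t(\cdot|z)$, uniformly in $t\in[0,s]$ and $z\in\R$.

The Doob transform of Brownian motion by $h$ has drift
\[
c_t(z)=(\log h_t)'(z)=\frac{\int y\,H_t(dy|z)-z}{1-t},
\]
and its transition law from time $t$ to time $1$ is $H_t$.
The variance bound in Lemma~\ref{lem:lsi} shows that $c_t$ is Lipschitz, uniformly on $[0,s]$.

\emph{Step 2: comparison at time $s$.}
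Let
\[
G(t)=\E_M\,\KL{M_{1|t}(\cdot|X_t)}{H_t(\cdot|X_t)} .
\]
Consider the PM proportional to $\widetilde\upsilon(y)\,dy\,Q^y(dz)$.
Under it, the law of $y$ given $z$ is $H_s(\cdot|z)$.
Expand the divergence from $M_{s,1}$ to this PM by the chain rule, conditioning once on $z$ and once on $y$.
This gives
\begin{equation}\label{eq:Gs}
G(s)\le\cD(s,a)+\log\int\widetilde\upsilon\lesssim\cD(s,a)+\eta .
\end{equation}

\emph{Step 3: propagation to time zero.}
Use the Markov property at time $s$, the chain rule, data processing and \eqref{eq:girsanov}.
For $0\le t\le s$ they give
\[
G(t)\le\overline G(t):=G(s)+\frac12\int_t^s\|b_u-c_u\|_u^2\,du<\infty .
\]
The function $(1-u)(b_u-c_u-e_u)$ is the difference between the means of $M_{1|u}$ and $H_u$.
By the second inequality of Lemma~\ref{lem:lsi}, and because $1-u\ge1/3$,
\[
\|b_u-c_u\|_u^2\lesssim\|e_u\|_u^2+\overline G(u).
\]
Gr\"onwall's inequality for $\overline G$ now yields
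\begin{equation}\label{eq:G0}
G(0)\lesssim G(s)+\int_0^s\|e_u\|_u^2\,du .
\end{equation}

\emph{Step 4: comparison with the bridge.}
Let $\widetilde S(dx,dy)=\Gamma(dx)H_0(dy|x)$, so that $G(0)=\KL{C^+}{\widetilde S}$.
The log-density of $\widetilde S$ with respect to $R_{0,1}$ is $\log\psi(y)-\log h_0(x)$.
The two terms grow at most quadratically on $g_1(\cX)$ and on $\R$ respectively.
Their integrals are thus finite, and are the same under every coupling of $\Gamma$ and $\Upsilon$.
By \eqref{eq:pyth},
\[
\KL{C^+}{S^*_{0,1}}=\KL{C^+}{\widetilde S}-\KL{S^*_{0,1}}{\widetilde S}\le G(0).
\]
Combine this with \eqref{eq:Gs} and \eqref{eq:G0}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

By Lemmas~\ref{lem:dbm}(ii) and~\ref{lem:loc}, $C^{(i)}$ is localized for every $i\ge2$.
Let $C$ be any localized coupling, and let $M=M(C)$.

\emph{Part (i).}
We show that $\KL{C^+}{S^*_{0,1}}\lesssim1$.
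Under $M$, consider the random line $y_t=g_t(U_1)$.
It ends at $X_1$, and its velocity $v_t(y_t)$ is constant in $t$.
Let $\delta(t)=(\E_M|X_t-y_t|^2)^{1/2}$.
From \eqref{eq:backward},
\[
\delta(t)\le1+\int_t^1\big(\|\hb_u-v_u\|_u+\kappa^2\delta(u)\big)\,du .
\]
By \eqref{eq:l2drift} and Gr\"onwall's inequality, $\delta(t)\lesssim1$ on $[0,1]$.
Since
\[
\frac{X_1-X_t}{1-t}=v_t(y_t)+\frac{y_t-X_t}{1-t},
\]
the bound \eqref{eq:l2drift} also gives $\|e_t\|_t\lesssim1$ for $t\le1/2$.

Take $s=1/2$ and $a=a_s$.
Apply \eqref{eq:girsanov} to the reversed process, conditionally on $X_1$:
\[
\E_M\,\KL{M_{s|1}(\cdot|X_1)}{\cN(y_s,1/2)}\le\frac12\int_{1/2}^1\E_M|\hb_t(X_t)-v_t(y_t)|^2\,dt\lesssim1 .
\]
With this choice of $a$ we have $A_1=0$.
By \eqref{eq:curvature}, the density of $Q^{X_1}$ at $z$ is at least $(2\pi\kappa^2)^{-1/2}e^{-2(z-y_s)^2}$.
The log-density of $\cN(y_s,1/2)$ with respect to $Q^{X_1}$ is therefore at most $\log(\sqrt2\kappa)+(z-y_s)^2$.
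Hence $\cD(s,a)\lesssim1+\delta(s)^2\lesssim1$, and Lemma~\ref{lem:transfer} proves the claim.

\emph{Part (ii).}
Assume that $\KL{C}{S^*_{0,1}}<\infty$, so that $\cB(C)<\infty$ by \eqref{eq:decrease}.
By Lemma~\ref{lem:fisher}, there is $s\in[1/3,2/3]$ at which the conditional densities $p_s(\cdot|y)$ exist, are locally absolutely continuous, and satisfy $\E_Mw_s^2\le6\cB(C)$.
Let $a(z)$ be the point of $[a_s(z)-K_0,a_s(z)+K_0]$ nearest to $\alpha_s(z)$.
This function is admissible, and \eqref{eq:clip} gives $\|\alpha_s-a\|_s^2\lesssim\sqrt\eta$.

Let $q^y$ be the density of $Q^y$.
Since $\hb_s(z)=(z-\alpha_s(z))/s$,
\[
\partial_z\log\frac{p_s(z|y)}{q^y(z)}=w_s(z,y)+\frac{\alpha_s(z)-a(z)}s .
\]
The logarithmic Sobolev inequality for $Q^y$ gives $\cD(s,a)\lesssim\cB(C)+\sqrt\eta$.
Lemma~\ref{lem:transfer} and \eqref{eq:fisher} then prove \eqref{eq:key}.

By \eqref{eq:decrease}, $\cB(C)\le\KL{C}{S^*_{0,1}}-\KL{C^+}{S^*_{0,1}}$.
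Substituting in \eqref{eq:key} and rearranging,
\[
\KL{C^+}{S^*_{0,1}}\le\theta\,\big(\KL{C}{S^*_{0,1}}+\sqrt\eta\big),\qquad\theta=\frac{K_1}{1+K_1}.
\]

\emph{Part (iii).}
Iterating (ii) gives $E_i\le\theta^{i-3}E_3+K_1\sqrt\eta$, and $E_3\lesssim1$ by (i).
The bound on $\KL{M^{(i+1)}}{S^*}$ is \eqref{eq:decrease}.
\qed

\subsection*{Proofs of Corollaries~\ref{cor:bounded} and~\ref{cor:mixtures}}

For Corollary~\ref{cor:bounded}, let $\Lambda$ be uniform on $(0,1)$.
Take for $g_0$ and $g_1$ the two quantile functions, extended to $\R$ with slope one.
The pair is $\kappa$-comparable to $\Lambda$, and $Z_\sigma$ is empty for every $\sigma$.

For Corollary~\ref{cor:mixtures}, let $I_P(q)$ be the density of a PM $P$ at its $q$-quantile.
The increasing map from $\Lambda$ to $P$ has derivative $I_\Lambda(q)/I_P(q)$ at the $q$-quantile of $\Lambda$.
In both cases $I_P$ is positive and continuous on $(0,1)$, so only the tails need checking.

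For a finite Gaussian mixture, $I_P(q)$ is of order $q\sqrt{\log(1/q)}$ as $q\to0$, and symmetrically as $q\to1$.
The targets are thus $\kappa$-comparable to $\Lambda=\cN(0,1)$ for some $\kappa$.
Here $Z_\sigma=\{|x|>1/\sigma\}$, so
\[
\eta_\sigma\le2\int e^{(x-1/\sigma)/\sigma}\Lambda(dx)=2e^{-1/(2\sigma^2)} .
\]
This is less than $1/3$ when $\sigma\le1/2$.

For a finite mixture of Laplace or logistic laws, $I_P(q)$ is of order $\min(q,1-q)$.
Take $\lambda(x)=e^{-|x|}/2$, for which $Z_\sigma$ is empty when $\sigma\le1$.
\qed

\subsection*{Proof of Proposition~\ref{prop:ipf}}

Let $f_i=dF^{(i)}/dF^{(i-1)}$.
For $\sigma\le1$, the density of $R_1$ takes values in $[1/(3\kappa),\kappa]$ on $[0,1]$, because a standard normal variable lies in $[0,1]$ with probability greater than $1/3$.
Thus $f_1\le3\kappa^2$ and $\E_R[f_1|X_0]\ge1/(3\kappa^2)$.

For every $i\ge1$ we have $f_{i+1}=1/\E_{F^{(i-1)}}[f_i|X_j]$, where $X_j$ is the endpoint corrected at step $i+1$.
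By induction, $f_i\in[1/(3\kappa^2),3\kappa^2]$ for $i\ge2$.
Hence $F^{(i)}\le(3\kappa^2)^iR$.
For $i$ in the stated range,
\[
F^{(i)}(|X_1-X_0|>w/2)\le2(3\kappa^2)^ie^{-w^2/(8\sigma^2)}\le2e^{-w^2/(16\sigma^2)} .
\]
Under $S^*$, $|X_1-X_0|\le1$ and $\E|X_1-X_0|\ge w$.
So the same event has probability at least $w/2$.
\qed

\subsection*{Proof of Proposition~\ref{prop:atoms}}

Let $L\ge4$, $p=e^{-L^2}$ and $\Gamma=\Upsilon=(1-p)\delta_0+p\delta_L$.
A coupling $C$ puts mass $c_{jk}$ at $(jL,kL)$, where
\[
c_{11}=r\in[0,p],\qquad c_{01}=c_{10}=p-r,\qquad c_{00}=1-2p+r\ge1/2 .
\]
The Schr\"odinger coupling satisfies $c_{00}c_{11}=e^{L^2}c_{01}c_{10}$.
With $x=r_*/p$, this reads $x(1-2p+px)=(1-x)^2$.
Thus $x\ge(1-x)^2$, and so $r_*>p/4$.

We bound the change of $r$ in one iteration, uniformly in $C$.
In its natural filtration, $\Pi$ has drift $(\E_\Pi[X_1|X_0,X_t]-X_t)/(1-t)$.
Apply \eqref{eq:girsanov} on $[0,T]$ and let $T\to1$:
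\[
\KL{C}{C^+}\le\KL{\Pi}{M}\le\frac12\int_0^1\frac{\E\operatorname{Var}\big(\E_\Pi[X_1|X_0,X_t]\,\big|\,X_t\big)}{(1-t)^2}\,dt .
\]
Let $\phi_m$ be the density of $\cN(m,\omega_t)$, and let $f_{jk}=c_{jk}\,\phi_{((1-t)j+tk)L}$.
These four functions sum to $\rho_t$.
The numerator in the last integral equals
\[
L^2\int\frac{(f_{00}f_{11}-f_{01}f_{10})^2}{\rho_t\,(f_{00}+f_{01})(f_{10}+f_{11})}\,dz
\le L^2\int\frac{f_{00}f_{11}+f_{01}f_{10}}{\rho_t}\,dz .
\]
We use $\int\phi_m^\gamma\phi_{m'}^{1-\gamma}=\exp(-\gamma(1-\gamma)(m-m')^2/(2\omega_t))$ and $\omega_t\le1/4$.
First,
\[
\int\frac{f_{00}f_{11}}{\rho_t}\le\int\phi_0^{1/4}(p\phi_L)^{3/4}=p^{3/4}e^{-3L^2/(32\omega_t)}\le p\,e^{-L^2/(32\omega_t)} .
\]
Second, $\phi_{tL}\phi_{(1-t)L}=e^{L^2}\phi_0\phi_L$.
Hence $f_{01}f_{10}/\rho_t\le\min(f_{01},f_{10},2p\phi_L)$.
With $u=\min(t,1-t)$,
\[
\int\frac{f_{01}f_{10}}{\rho_t}\le2p\int\sqrt{\phi_{uL}\phi_L}=2p\,e^{-(1-u)^2L^2/(8\omega_t)}\le2p\,e^{-L^2/(32\omega_t)} .
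\]
For $L\ge4$, the maximum of $\omega^{-2}e^{-L^2/(32\omega)}$ over $0<\omega\le1/4$ is $16e^{-L^2/8}$.
Since $1-t\ge\omega_t$, we conclude that
\[
\KL{C}{C^+}\le24L^2p^{9/8}.
\]
For discrete laws, $\KL{P}{Q}\ge\sum(\sqrt P-\sqrt Q)^2$.
So one iteration changes $\sqrt r$ by at most $5Lp^{9/16}$.
The independent coupling has $\sqrt{r_0}=p$, and after $n$ iterations
\[
\sqrt{r_n}\le\sqrt p\,\big(\sqrt p+5nLp^{1/16}\big).
\]
Choose $p=16n^{-17}$.
The bracket tends to zero, so $\sqrt{r_n}\le\sqrt p/4$ for large $n$.
Therefore
\[
\KL{C^{(n)}}{S^*_{0,1}}\ge(\sqrt{r_*}-\sqrt{r_n})^2\ge p/16=n^{-17}.
\]
\qed

\subsection*{Proof of Proposition~\ref{prop:plane}}

Identify $\R^2$ with $\mathbb C$.
For $|z|<1$, let $C_z$ be the centered Gaussian coupling with $\E[X_1|X_0]=zX_0$.
Under $\Pi(C_z)$, the covariance matrix of $X_t$ is $\Sigma_t$ times the identity, where
\[
\Sigma_t=(1-t)^2+t^2+\omega_t(2\operatorname{Re}z+\sigma^2).
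\]
Also $\E_\Pi[X_1|X_t]=((1-t)z+t)X_t/\Sigma_t$.
Substituting in the definition of $b$ gives
\[
b_t(x)=\frac{\tfrac12\partial_t\Sigma_t-\tfrac12\sigma^2+\mathrm i\operatorname{Im}z}{\Sigma_t}\,x .
\]
Solve this linear SDE, using $\Sigma_0=\Sigma_1=1$.
The result is $C_z^+=C_{z^+}$, with
\[
z^+=\exp\big((\mathrm i\operatorname{Im}z-\sigma^2/2)\,\mathcal J(z)\big),\qquad\mathcal J(z)=\int_0^1\frac{dt}{\Sigma_t}.
\]
Suppose that $\operatorname{Im}z>0$.
Since $\Sigma_t\ge|1-t+tz|^2$, we have $0<\mathcal J(z)\operatorname{Im}z\le\arg z<\pi$.
Starting from $z_0=\mathrm i/2$, every iterate $z_n$ thus has positive imaginary part.

Write $\sigma^2=2\sinh u$.
The Schr\"odinger coupling is $C_{z_*}$ with $z_*=e^{-u}$, because $z_*/(1-z_*^2)=\sigma^{-2}$.
At this point $\Sigma_t=(1-t+te^u)(1-t+te^{-u})$, so $\mathcal J(z_*)=u/\sinh u$.

If $z_n$ does not converge to $z_*$, the KL divergence does not tend to zero and the claim holds.
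Otherwise,
\[
\frac{\operatorname{Im}z_{n+1}}{\operatorname{Im}z_n}\longrightarrow z_*\mathcal J(z_*)=\frac{2u}{e^{2u}-1}\ge1-u\ge1-\frac{\sigma^2}2 .
\]
The family $C_z$ has nondegenerate Fisher information at $z_*$.
Hence $\KL{C_z}{C_{z_*}}\ge c_\sigma(\operatorname{Im}z)^2$ near $z_*$, for some $c_\sigma>0$.
Taking $n$-th roots proves the claim.
\qed

\end{document}
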